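\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{An elementary proof of strong consistency\\ of a log-GW high quantile estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Valk showed that under the log-Generalised Weibull (log-GW) tail limit, three order statistics from a sample of size $n$ give strongly consistent estimates of the quantiles exceeded with probability $n^{-\tau}$, locally uniformly in $\tau>0$. This article gives a short, self-contained proof of that theorem. The order statistics need only be located to within $o(\log n)$ on the exponential scale, and Markov's inequality for a beta variable achieves this. The rest follows from monotonicity of the quantile function. No theorem on quantile processes or on regular variation is needed, and the iterated logarithm condition on the number of upper order statistics drops out. As a supplement, asymptotic normality is derived by the delta method, with a correction to a remainder term in the original statement.
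\end{abstract}

\begin{quote}
\textbf{Mathematics Subject Classification (2020)}: 60G70, 62G32, 62G30, 60F15
\end{quote}

\section{Introduction}\label{sec:intro}

Safety standards often ask for a quantile whose probability of exceedance is far below the reciprocal of the sample size. Such a quantile lies beyond the data, so it has to be extrapolated from lower quantiles under some assumption on the tail; see \emph{e.g.} \citet{dHF}, Chapter 4.

Consider independent random variables $X_1,X_2,\dots$ with distribution function $F$, and write $X_{1,n}\le\dots\le X_{n,n}$ for the first $n$ of them in increasing order. Put $H:=-\log(1-F)$, with values in $[0,\infty]$. For $z>0$, the quantile for the probability of exceedance $e^{-z}$ is $q(z):=\inf\{x:H(x)\ge z\}$. As $H$ is right-continuous,
\begin{equation}\label{eq:inverse}
q(z)\le x\iff z\le H(x).
\end{equation}
We suppose that $q(z)>0$ for large $z$. Atoms and a finite upper endpoint are allowed.

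For real $\theta$ and $\lambda>0$, let
\[
h_\theta(\lambda):=\int_1^\lambda t^{\theta-1}\,dt .
\]
This function is smooth in $(\theta,\lambda)$ and strictly increasing in $\lambda$. A nondecreasing function $f$ is extended regularly varying, written $f\in ERV$, if for some real $\theta$ and positive function $g$,
\[
\lim_{y\to\infty}\frac{f(y\lambda)-f(y)}{g(y)}=h_\theta(\lambda)\qquad\forall\lambda>0 .
\]
To specify $\theta$ and $g$, we write $f\in ERV_{\{\theta\}}(g)$.

The classical tail assumption is $q\circ\log\in ERV$. \citet{Pickands} estimated its index from the $k$-th, $2k$-th and $4k$-th largest observations, and \citet{DdH} proved strong consistency when $k/n\to0$ and $k/\log\log n\to\infty$. In order to reach probabilities $n^{-\tau}$ with $\tau>1$, \citet{dV} introduced the assumption $\log q\in ERV$, the log-GW tail limit, and an analogue of Pickands' estimator. The main result of that article, Theorem 4, is the strong consistency of the resulting quantile estimator, locally uniformly in $\tau$.\footnote{Statement and equation numbers of \citet{dV} refer to the arXiv version dated March 4, 2016.} It has the same iterated logarithm condition, and its proof rests on a strong limit theorem for weighted quantile processes due to \citet{EM}. The estimator was applied to multivariate extremes in \citet{dVmulti}. Other log-GW estimators, with asymptotic normality under further conditions, were given by \citet{dVC} and \citet{ADGG}. We know of no other proof of the strong consistency theorem.

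This article proves all of that theorem from two short lemmas. Section \ref{sec:approx} states the deterministic part and Section \ref{sec:estimator} the results for the estimator. Section \ref{sec:discussion} compares the argument with earlier work. The complete proof of strong consistency consists of Subsections \ref{sub:prop}, \ref{sub:main} and \ref{sub:lemmas}.

\section{The log-GW limit and quantile approximation}\label{sec:approx}

Assume that $\log q\in ERV_{\{\theta\}}(g)$. For large $y$, we measure all quantiles, observations and estimates on the increasing scale
\[
L_y(x):=\frac{\log x-\log q(y)}{g(y)},\qquad x>0 .
\]
The assumption then reads
\begin{equation}\label{eq:logGW}
\lim_{y\to\infty}L_y(q(y\lambda))=h_\theta(\lambda)\qquad\forall\lambda>0 .
\end{equation}
A log-GW curve approximates $q$ as soon as its location, shape and scale are asymptotically correct:

\begin{proposition}\label{prop:approx}
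Assume \eqref{eq:logGW}. Let $y_n\to\infty$, and let the numbers $u_n>0$, $\theta_n$ and $g_n$ satisfy
\begin{equation}\label{eq:parameters}
L_{y_n}(u_n)\to0,\qquad\theta_n\to\theta,\qquad g_n/g(y_n)\to1 .
\end{equation}
Put $Q_n(z):=u_n\exp(g_nh_{\theta_n}(z/y_n))$. For every $\Lambda>1$, uniformly in $z\in[y_n/\Lambda,\Lambda y_n]$,
\begin{equation}\label{eq:two-errors}
\frac{\log Q_n(z)-\log q(z)}{g(y_n)}\to0\qquad\text{and}\qquad\frac{H(Q_n(z))}{H(q(z))}-1\to0 .
\end{equation}
Under the further condition
\begin{equation}\label{eq:g-bounded}
\limsup_{y\to\infty}g(y)<\infty,
\end{equation}
which holds whenever $q\in ERV$, we have, uniformly on the same intervals,
\begin{equation}\label{eq:third-error}
\frac{Q_n(z)-q(z)}{q(y_n)g(y_n)}\to0 .
\end{equation}
\end{proposition}

\noindent\emph{Proof.} Given in Subsection \ref{sub:prop}.

\medskip
The case $u_n=q(y_n)$ amounts to Proposition 2 and Theorem 3 of \citet{dV}. Leaving $u_n$ free allows us to apply the result directly to each realisation of the sample.

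\section{The high quantile estimator}\label{sec:estimator}

The estimator of \citet{dV} is built from a number $\iota>1$ and integers $k_2=k_2(n)\in\{1,\dots,n-1\}$. Put
\begin{equation}\label{eq:kj}
k_j:=\bigl\lfloor n(k_2/n)^{\iota^{j-2}}\bigr\rfloor\quad(j=0,1),\qquad y_n:=\log(n/k_0),
\end{equation}
and abbreviate $M_{j,n}:=X_{n-k_j+1,n}$ for $j=0,1,2$. The parameter estimates are
\begin{equation}\label{eq:estimates}
\hat\theta_n:=\frac1{\log\iota}\log\frac{\log(M_{2,n}/M_{1,n})}{\log(M_{1,n}/M_{0,n})},\qquad
\hat g_n:=\frac{\log(M_{1,n}/M_{0,n})}{h_{\hat\theta_n}(\iota)} .
\end{equation}
The quantile estimate and its error in terms of probability of exceedance are
\begin{equation}\label{eq:qhat}
\hat q_n(z):=M_{0,n}\exp\bigl(\hat g_nh_{\hat\theta_n}(z/y_n)\bigr),\qquad
\hat\nu_n(z):=\frac{H(\hat q_n(z))}{H(q(z))}-1 .
\end{equation}
These formulas require $0<M_{0,n}<M_{1,n}<M_{2,n}$. We will see that almost surely, this holds for all large $n$; when it fails, the estimates may be given any fixed values.

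\begin{theorem}\label{thm:main}
Suppose that $\log q\in ERV_{\{\theta\}}(g)$, $k_2(n)\to\infty$ and
\begin{equation}\label{eq:k2}
\limsup_{n\to\infty}\frac{\log k_2(n)}{\log n}<1 .
\end{equation}
Then almost surely,
\begin{equation}\label{eq:main-par}
\hat\theta_n\to\theta,\qquad\hat g_n/g(y_n)\to1,
\end{equation}
and for every $T>1$,
\begin{gather}
\sup_{\tau\in[T^{-1},T]}|\hat\nu_n(\tau\log n)|\to0,\label{eq:main-nu}\\
\sup_{\tau\in[T^{-1},T]}\left|\frac{\log\hat q_n(\tau\log n)-\log q(\tau\log n)}{g(y_n)}\right|\to0 .\label{eq:main-log}
\end{gather}
Under \eqref{eq:g-bounded}, and in particular when $q\in ERV$, almost surely also
\begin{equation}\label{eq:main-q}
\sup_{\tau\in[T^{-1},T]}\left|\frac{\hat q_n(\tau\log n)-q(\tau\log n)}{q(y_n)g(y_n)}\right|\to0 .
\end{equation}
\end{theorem}

\noindent\emph{Proof.} Given in Subsection \ref{sub:main}.

\medskip
This is Theorem 4 of \citet{dV}, with $k_2(n)/\log\log n\to\infty$ weakened to $k_2(n)\to\infty$, and without the requirement that $k_2$ be nondecreasing.

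\begin{remark}\label{rem:bounded}
Even $k_2(n)\to\infty$ can be omitted from Theorem \ref{thm:main}; see Subsection \ref{sub:remarks}. For instance, $M_{2,n}$ may be the sample maximum.
\end{remark}

The same set-up gives the limiting distributions, which play no part in Theorem \ref{thm:main}. Define $\tilde\theta_n$, $\tilde q_n$ and $\tilde\nu_n$ by \eqref{eq:estimates} and \eqref{eq:qhat} with the true quantiles $q(\iota^jy_n)$ in place of $M_{j,n}$, and put
\[
r_n:=y_n\sqrt{k_2},\qquad\sigma:=\frac{\iota^{\theta-2}}{\log\iota},\qquad
\kappa(\lambda):=\frac{\partial}{\partial\theta}\,\frac{h_\theta(\lambda)}{h_\theta(\iota)} .
\]

\begin{theorem}\label{thm:normal}
Under the assumptions of Theorem \ref{thm:main}, suppose that $q$ is differentiable and that $q'/q$ is regularly varying with index $\theta-1$. Then
\begin{equation}\label{eq:Z}
Z_n:=r_nh_\theta(\iota)(\hat\theta_n-\tilde\theta_n)\overset{d}{\to}N(0,\sigma^2).
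\end{equation}
For every $T>1$, almost surely, uniformly in $z=\lambda y_n\in[T^{-1}\log n,T\log n]$,
\begin{align}
r_n\,\frac{\log\hat q_n(z)-\log\tilde q_n(z)}{g(y_n)}&=\kappa(\lambda)Z_n+o(1+|Z_n|),\label{eq:normal-q}\\
r_n\bigl(\hat\nu_n(z)-\tilde\nu_n(z)\bigr)&=\lambda^{-\theta}\kappa(\lambda)Z_n+o(1+|Z_n|).\label{eq:normal-nu}
\end{align}
In particular, both remainders tend to zero in probability, uniformly in $z$.
\end{theorem}

\noindent\emph{Proof.} Given in Subsection \ref{sub:normal}.

\begin{remark}\label{rem:remainder}
Theorem 5 of \citet{dV} gives the same limiting distributions, but states that the remainders are $o(1)$ almost surely, for every $g$ satisfying \eqref{eq:logGW}. For \eqref{eq:normal-q}, this stronger statement is false; see Subsection \ref{sub:remarks}. We make no claim about the stronger form of \eqref{eq:normal-nu}.
\end{remark}

\section{Discussion}\label{sec:discussion}

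The main simplification concerns the accuracy demanded of the order statistics. On the exponential scale, the three order statistics in Pickands' estimator are about $\log2$ apart, so errors of order one matter. This is why an iterated logarithm condition arises there. In \eqref{eq:estimates}, the distances are of order $\log n$, so errors of size $o(\log n)$ are harmless. A deviation of order $\log n$ is so unlikely that the Borel--Cantelli lemma applies along the full sequence of sample sizes. Thus the distribution of a single order statistic is all that is needed (Lemma \ref{lem:order}), in place of the theorem of \citet{EM}.

The deterministic part is shorter for three reasons. First, all three order statistics are normalised at the same point $y_n$. As a result, $g$ cancels from $\hat\theta_n$, and neither its regular variation nor the associated uniform convergence theorem is used. Second, we only map exponential order statistics forward by $q$. The original proof also maps the observations back by $H$, which requires an extra argument when $F$ has atoms. Third, the three error statements are read off together from the single pair of limits \eqref{eq:pair} below, without estimates for $h_\theta^{-1}$.

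The individual tools are standard. Representing the sample by exponential variables and passing to the limit in a ratio of spacings is the method of \citet{DdH}, which is also the outline followed in \citet{dV}. Lemma \ref{lem:monotone} is a sequential form of two familiar facts: monotone functions converging to a continuous limit do so locally uniformly, and their inverses converge too (\emph{cf.} \citet{dHF}, Lemma 1.1.1). Lemma \ref{lem:order} is a crude instance of the exponential moment method; see \citet{BT} for much finer bounds on order statistics. What is added here is the observation that these suffice for the whole theorem.

\section{Proofs and lemmas}\label{sec:proofs}

We write $L_n$ for $L_{y_n}$. The two lemmas are in Subsection \ref{sub:lemmas}.

\subsection{Proof of Proposition \ref{prop:approx}}\label{sub:prop}

By compactness of $[\Lambda^{-1},\Lambda]$, it suffices to show that the errors vanish along every subsequence of points $z_n$ for which $z_n/y_n$ has a limit $\lambda\in(0,\infty)$. By \eqref{eq:parameters} and Lemma \ref{lem:monotone}(a), respectively,
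\begin{equation}\label{eq:pair}
\begin{aligned}
\alpha_n&:=L_n(Q_n(z_n))=L_n(u_n)+\frac{g_n}{g(y_n)}h_{\theta_n}(z_n/y_n)\to h_\theta(\lambda),\\
\beta_n&:=L_n(q(z_n))\to h_\theta(\lambda).
\end{aligned}
\end{equation}
The first error in \eqref{eq:two-errors} is $\alpha_n-\beta_n$, which vanishes. So does the second, because $H(Q_n(z_n))/y_n$ and $H(q(z_n))/y_n$ both tend to $\lambda$ by Lemma \ref{lem:monotone}(b). The error in \eqref{eq:third-error} equals $\int_{\beta_n}^{\alpha_n}e^{g(y_n)t}\,dt$, which vanishes under \eqref{eq:g-bounded} because the integrand stays bounded.

Finally, if $q\in ERV$ with index $\rho$, then \eqref{eq:g-bounded} holds: as $q(y/2)>0$ for large $y$,
\[
g(y)h_\theta(2)\sim\log\frac{q(2y)}{q(y)}\le\frac{q(2y)-q(y)}{q(y)}\le\frac{q(2y)-q(y)}{q(y)-q(y/2)}\to2^\rho .
\]

\subsection{Proof of Theorem \ref{thm:main}}\label{sub:main}

We have $k_2\le k_1\le k_0\le n$. Because of the rounding in \eqref{eq:kj}, $\log(n/k_j)-\iota^{j-2}\log(n/k_2)$ lies in $[0,1/k_j]$. With \eqref{eq:k2}, this gives, for some $\delta\in(0,1)$ and large $n$,
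\begin{equation}\label{eq:levels}
\delta\log n\le y_n\le\log n,\qquad\log(n/k_j)=\iota^jy_n+O(1/k_j)\quad(j=0,1,2).
\end{equation}

By \eqref{eq:inverse}, we may take $X_i=q(Y_i)$ for all $i$, with $Y_1,Y_2,\dots$ independent and standard exponential. Then $M_{j,n}=q(Y_{n-k_j+1,n})$, since $q$ is nondecreasing. By Lemma \ref{lem:order} and \eqref{eq:levels}, almost surely
\begin{equation}\label{eq:Y}
Y_{n-k_j+1,n}/y_n\to\iota^j\qquad(j=0,1,2).
\end{equation}
Fix a realisation satisfying \eqref{eq:Y}. The $M_{j,n}$ are eventually positive, and by Lemma \ref{lem:monotone}(a),
\[
A_{j,n}:=L_n(M_{j,n})\to h_\theta(\iota^j)\qquad(j=0,1,2).
\]
These limits increase strictly with $j$, so \eqref{eq:estimates} applies for large $n$ and gives
\[
\iota^{\hat\theta_n}=\frac{A_{2,n}-A_{1,n}}{A_{1,n}-A_{0,n}}\to\frac{h_\theta(\iota^2)-h_\theta(\iota)}{h_\theta(\iota)}=\iota^\theta,
\qquad
\frac{\hat g_n}{g(y_n)}=\frac{A_{1,n}-A_{0,n}}{h_{\hat\theta_n}(\iota)}\to1 .
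\]
This is \eqref{eq:main-par}. As $A_{0,n}\to0$, Proposition \ref{prop:approx} applies with $(u_n,\theta_n,g_n)=(M_{0,n},\hat\theta_n,\hat g_n)$, that is, with $Q_n=\hat q_n$. For $\Lambda=T/\delta$, the interval $[y_n/\Lambda,\Lambda y_n]$ contains $[T^{-1}\log n,T\log n]$ by \eqref{eq:levels}. This proves \eqref{eq:main-nu}--\eqref{eq:main-q}.

\subsection{Proof of Theorem \ref{thm:normal}}\label{sub:normal}

We continue with the notation of Subsection \ref{sub:main}. Put $W_{j,n}:=\sqrt{k_2}\,(Y_{n-k_j+1,n}-\iota^jy_n)$. By \eqref{eq:levels}, $k_2/k_0\le k_2/k_1=O(n^{-\eta})$ for some $\eta>0$, so Lemma \ref{lem:order} shows that $W_{0,n}$ and $W_{1,n}$ vanish almost surely. By the representation of \citet{Renyi}, $Y_{n-k_2+1,n}$ is distributed as $\sum_{i=k_2}^nY_i/i$. This sum has mean $\log(n/k_2)+O(1/k_2)$ and variance asymptotic to $1/k_2$, and the third absolute central moments of its terms add up to $O(k_2^{-2})$. Hence $W_{2,n}\overset{d}{\to}N(0,1)$ by Lyapunov's central limit theorem. All order symbols below hold almost surely, and locally uniformly in $\lambda>0$.

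Let $s:=\log q$ and $f_n(\lambda):=L_n(q(\lambda y_n))$. By the uniform convergence theorem for regularly varying functions (\citet{BGT}, Theorem 1.5.2), $s'(y\lambda)/s'(y)\to\lambda^{\theta-1}$ locally uniformly. Integrating over $[1,\iota]$ and comparing with \eqref{eq:logGW} gives $g(y)\sim ys'(y)$. Therefore,
\begin{equation}\label{eq:derivative}
f_n'(\lambda)=\lambda^{\theta-1}+o(1).
\end{equation}
The vectors $A_n:=(A_{j,n})_{j=0}^2$ and $B_n:=(f_n(\iota^j))_{j=0}^2$ both tend to $a^*:=(h_\theta(\iota^j))_{j=0}^2$. Since $A_{j,n}=f_n(\iota^j+W_{j,n}/r_n)$, the mean value theorem and \eqref{eq:Y} yield
\[
r_n(A_n-B_n)=(0,0,\iota^{2\theta-2}W_{2,n})+o(1+|W_{2,n}|).
\]
For $a_0<a_1<a_2$, define the smooth functions
\[
\Theta(a):=\frac1{\log\iota}\log\frac{a_2-a_1}{a_1-a_0},\qquad
\Psi(a,\lambda):=a_0+(a_1-a_0)\frac{h_{\Theta(a)}(\lambda)}{h_{\Theta(a)}(\iota)} .
\]
Their values at $A_n$ are $\hat\theta_n$ and $L_n(\hat q_n(\lambda y_n))$, and their values at $B_n$ are $\tilde\theta_n$ and $L_n(\tilde q_n(\lambda y_n))$. At $a^*$,
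\[
h_\theta(\iota)\frac{\partial\Theta}{\partial a_2}=\frac{\iota^{-\theta}}{\log\iota},\qquad
\frac{\partial\Psi}{\partial a_2}=\kappa(\lambda)\frac{\iota^{-\theta}}{\log\iota}.
\]
By the mean value theorem on the segment from $B_n$ to $A_n$, it follows that
\begin{align*}
Z_n&=\sigma W_{2,n}+o(1+|W_{2,n}|),\\
r_n\bigl(\Psi(A_n,\lambda)-\Psi(B_n,\lambda)\bigr)&=\kappa(\lambda)\sigma W_{2,n}+o(1+|W_{2,n}|).
\end{align*}
The first line gives \eqref{eq:Z} and $1+|W_{2,n}|=O(1+|Z_n|)$. The second then gives \eqref{eq:normal-q}.

Near infinity, $q$ is continuous and strictly increasing. So by \eqref{eq:inverse}, $H(q(z))=z$ for large $z$, and $q(H(x))=x$ when $H(x)$ is large and finite. For $z=\lambda y_n$, both $\hat\nu_n(z)$ and $\tilde\nu_n(z)$ are $o(1)$ by the argument of Subsection \ref{sub:main}, which applies to $B_n$ as it does to $A_n$. Consequently, by \eqref{eq:derivative},
\begin{align*}
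\Psi(A_n,\lambda)-\Psi(B_n,\lambda)&=f_n\bigl(\lambda+\lambda\hat\nu_n(z)\bigr)-f_n\bigl(\lambda+\lambda\tilde\nu_n(z)\bigr)\\
&=(\lambda^\theta+o(1))\bigl(\hat\nu_n(z)-\tilde\nu_n(z)\bigr),
\end{align*}
and \eqref{eq:normal-nu} follows from \eqref{eq:normal-q}.

\subsection{Proofs of Remarks \ref{rem:bounded} and \ref{rem:remainder}}\label{sub:remarks}

For Remark \ref{rem:bounded}, note that $k_2\to\infty$ was used in Subsection \ref{sub:main} only to obtain $Y_{n-k+1,n}=\log(n/k)+o(\log n)$ almost surely for $k=k_0,k_1,k_2$. This relation holds for every sequence $k=k(n)\in\{1,\dots,n\}$. Indeed, Lemma \ref{lem:order} gives it for $k':=\max(k,\lceil\log n\rceil)$. Along those $n$ for which $k<k'$, we have $\log(n/k)\sim\log(n/k')\sim\log n$, and almost surely
\[
(1+o(1))\log n=Y_{n-k'+1,n}\le Y_{n-k+1,n}\le Y_{n,n}\le(1+o(1))\log n .
\]
The last bound holds because $\sum_iP(Y_i>(1+\varepsilon)\log i)<\infty$ for every $\varepsilon>0$.

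For Remark \ref{rem:remainder}, suppose that the remainder in \eqref{eq:normal-q} is $o(1)$ almost surely for every $T$ and every $g$ satisfying \eqref{eq:logGW}. Let $\varepsilon$ be any positive function vanishing at infinity. Apply the supposition to both $g$ and $g/(1+\varepsilon)$ at $\lambda=\iota^2$, where $\kappa(\iota^2)=\iota^\theta\log\iota\ne0$. Subtraction gives
\begin{equation}\label{eq:false}
\varepsilon(y_n)Z_n\to0\qquad\text{a.s.}
\end{equation}
On the other hand, for every $C$, the event $\{\limsup|Z_n|\ge C\}$ has positive probability by \eqref{eq:Z}. It is invariant under finite permutations of the $X_i$, so it has probability one by the Hewitt--Savage zero--one law. Hence there are $n_1<n_2<\dots$ with $P(\max_{n_i\le n<n_{i+1}}|Z_n|>i)\ge1/2$ for every $i$. Since $y_n\to\infty$, we can choose $\varepsilon$ such that $\varepsilon(y_n)\ge1/i$ for $n_i\le n<n_{i+1}$. Then $\varepsilon(y_n)|Z_n|>1$ infinitely often with probability at least $1/2$, contradicting \eqref{eq:false}.

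\subsection{Lemmas}\label{sub:lemmas}

\begin{lemma}\label{lem:monotone}
Assume \eqref{eq:logGW}, and let $y_n\to\infty$ and $\lambda\in(0,\infty)$.

(a) If $z_n/y_n\to\lambda$, then $L_n(q(z_n))\to h_\theta(\lambda)$.

(b) If $x_n>0$ and $L_n(x_n)\to h_\theta(\lambda)$, then $H(x_n)/y_n\to\lambda$.
\end{lemma}

\begin{proof}
Take $0<a<\lambda<b$. In (a), eventually $q(ay_n)\le q(z_n)\le q(by_n)$, so by \eqref{eq:logGW}, the lower and upper limits of $L_n(q(z_n))$ lie in $[h_\theta(a),h_\theta(b)]$. In (b), since $h_\theta(a)<h_\theta(\lambda)<h_\theta(b)$, \eqref{eq:logGW} shows that eventually $q(ay_n)<x_n<q(by_n)$, so $a\le H(x_n)/y_n<b$ by \eqref{eq:inverse}. In both cases, let $a$ and $b$ tend to $\lambda$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $Y_1,Y_2,\dots$ be independent and standard exponential, and let $k=k(n)\in\{1,\dots,n\}$ tend to infinity. Then almost surely,
\[
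D_n:=Y_{n-k+1,n}-\log(n/k)=O\bigl(k^{-1/2}\log n\bigr)=o(\log n).
\]
\end{lemma}

\begin{proof}
The variable $V:=\exp(-Y_{n-k+1,n})$ is the $k$-th smallest of $n$ independent uniform variables. It has the beta density proportional to $v^{k-1}(1-v)^{n-k}$, and $e^{-D_n}=nV/k$. For $k\ge2$ and $m:=\lfloor\sqrt k\rfloor$, the beta integral gives
\[
\mathbb{E}\,e^{-mD_n}=\prod_{i=1}^{m}\frac{n\,(k+i-1)}{k\,(n+i)},\qquad
\mathbb{E}\,e^{mD_n}=\prod_{i=1}^m\frac{k\,(n+1-i)}{n\,(k-i)} .
\]
Every factor is at most $(1-m/k)^{-1}$, so $\mathbb{E}\,e^{m|D_n|}\le2(1-m/k)^{-m}\to2e$. By Markov's inequality, $P(m|D_n|>2\log n)=O(n^{-2})$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Albert et~al.(2020)]{ADGG}
Albert, C., Dutfoy, A., Gardes, L., Girard, S. (2020). An extreme quantile estimator for the log-generalized Weibull-tail model. \emph{Econometrics and Statistics} 13, 137--174.

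\bibitem[Bingham et~al.(1987)]{BGT}
Bingham, N.H., Goldie, C.M., Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Boucheron and Thomas(2012)]{BT}
Boucheron, S., Thomas, M. (2012). Concentration inequalities for order statistics. \emph{Electron. Commun. Probab.} 17. arXiv:1207.7209.

\bibitem[Dekkers and de~Haan(1989)]{DdH}
Dekkers, A.L.M., de Haan, L. (1989). On the estimation of the extreme-value index and large quantile estimation. \emph{Ann. Statist.} 17, 1795--1832.

\bibitem[Einmahl and Mason(1988)]{EM}
Einmahl, J.H.J., Mason, D.M. (1988). Strong limit theorems for weighted quantile processes. \emph{Ann. Probab.} 16, 1623--1643.

\bibitem[de~Haan and Ferreira(2006)]{dHF}
de Haan, L., Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Pickands(1975)]{Pickands}
Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.

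\bibitem[R\'enyi(1953)]{Renyi}
R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} 4, 191--231.

\bibitem[de~Valk(2016a)]{dV}
de Valk, C. (2016a). Approximation of high quantiles from intermediate quantiles. \emph{Extremes} 19, 661--686. arXiv:1307.6501.

\bibitem[de~Valk(2016b)]{dVmulti}
de Valk, C. (2016b). Approximation and estimation of very small probabilities of multivariate extreme events. \emph{Extremes} 19, 687--717. arXiv:1503.00489.

\bibitem[de~Valk and Cai(2018)]{dVC}
de Valk, C., Cai, J.-J. (2018). A high quantile estimator based on the log-generalized Weibull tail limit. \emph{Econometrics and Statistics} 6, 107--128.

\end{thebibliography}

\end{document}
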